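# Correntropy Based Matrix Recovery beyond the Nuclear Norm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the recovery of a rank-$R$ matrix from noisy linear measurements under a restricted isometry condition. Yang, Feng and Suykens proved linear convergence for a correntropy-based hard thresholding method when the squared ratio of the operator's spectral norm to its lower isometry constant is at most $6/5$. The weakest order-$2R$ condition previously known to us for any polynomial-time method is $\delta_{2R}<1/\sqrt2$, which is sharp for nuclear norm minimization. We show that this threshold can be passed. A hard thresholding method with a branching step converges linearly, in polynomial time for all ranks, when $\delta_{2R}\le1/\sqrt2+c$ for an absolute constant $c>0$. For fixed rank, it does so when $\delta_{2R}\le0.74$, and also when $6/5$ is replaced by any constant. A low-degree lower bound indicates that no polynomial-time method works for $\delta_{2R}\ge0.745$.

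**Keywords:** affine rank minimization; correntropy; hard thresholding; restricted isometry property; linear convergence

## 1. Introduction

Low rank matrices must be reconstructed from incomplete linear information in system identification, imaging and collaborative filtering [2]. In the affine rank minimization problem, one observes
$$b=\mathcal A(X^*)+\epsilon,\qquad \operatorname{rank}(X^*)\le R,$$
where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear and $\epsilon$ is arbitrary. Yang, Feng and Suykens [1] proposed the correntropy model
$$\min_{\operatorname{rank}(X)\le R}\ \ell_\sigma(X):=\frac{\sigma^2}{2}\sum_{i=1}^p\Big(1-\exp\big(-(\mathcal A(X)-b)_i^2/\sigma^2\big)\Big).\tag{1}$$
Their analysis uses the scalable restricted isometry property (SRIP) [3]:
$$\nu\|X\|_F\le\|\mathcal A(X)\|\le\mu\|X\|_F\quad\text{whenever }\operatorname{rank}(X)\le2R.\tag{2}$$
Put $\kappa=\mu^2/\nu^2$. After rescaling, (2) is the usual restricted isometry property with $\delta_{2R}=(\kappa-1)/(\kappa+1)$.

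Theorem 1 of [1] gives linear convergence of iterative hard thresholding, up to the noise level, if $\|\mathcal A\|_2^2\le\frac65\nu^2$. This hypothesis implies (2) with $\kappa\le6/5$. Nuclear norm minimization succeeds under the much weaker condition [5]
$$\kappa<\kappa_0:=3+2\sqrt2\approx5.83,\qquad\text{that is,}\quad\delta_{2R}<1/\sqrt2.$$
We know of no polynomial-time method with a guarantee beyond $\kappa_0$, even for $R=1$. Our contributions are as follows:

- In Sections 3 and 4, we replace the gradient step of [1] by a search of bounded depth. Both conclusions of their theorem then hold for $\kappa\le\kappa_0+\eta$, with an absolute constant $\eta>0$, at polynomial cost for all ranks.
- At a cost of $e^{O(R^2)}$ convex programs per iteration, the same conclusions hold for $\kappa\le6.7$. They also hold with any constant in place of $6/5$.
- In Section 5, we give instances with $\kappa\le\kappa_0+1+o(1)\approx6.83$ that are hard for low-degree polynomials.

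Section 2 reviews earlier guarantees, and Section 6 describes what remains open. The part of the proof that concerns large ranks is in Appendix A.

## 2. Related Work and Discussions

Every finite $\kappa$ makes $X^*$ identifiable from exact measurements. However, exhaustive search takes time exponential in $R(m+n)$, so identifiability does not give an efficient method even for $R=1$. Note also that
$$mn\nu^2\le\sum_{i,j}\|\mathcal A(e_ie_j^T)\|^2\le p\|\mathcal A\|_2^2.$$
The hypothesis of [1] therefore requires $p\ge5mn/6$, whereas a bound on $\kappa$ allows $p=O(R(m+n))$.

### Existing Recovery Guarantees

Least squares hard thresholding converges linearly for $\kappa<2$ [3,4]. The factorized positive semidefinite problem has no spurious local minima for $\kappa<3$ [7]. Cai and Zhang [5] reached $\kappa_0$ for nuclear norm minimization, matching examples that go back to Davies and Gribonval [6]. Linearly convergent solvers for that program are studied and reviewed in [8]. Nonconvex quasi-norms admit weaker conditions [9], but those results concern global minimizers that are not known to be efficiently computable.

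Nuclear norm minimization cannot reach $\kappa=6.7$ at any rank. Indeed, the projection onto the orthogonal complement of $\operatorname{diag}(2I_R,-I_{2R})$ has $\kappa=6$. It gives the same measurements for $\operatorname{diag}(2I_R,0)$ and $\operatorname{diag}(0,I_{2R})$, which have equal nuclear norms.

We borrow several ideas. Writing the tail of an error vector as an average of sparse vectors, and the resulting identity (A1) below, come from [5]. The search uses an energy decrement argument as in Frieze and Kannan [10], together with subspace enumeration as in [10,11]. The new part is the analysis of the points at which this search stops making progress.

## 3. The Proposed Approach

Write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values and $\mathcal P_R(X)$ for a best approximation of rank at most $R$. Fix $\eta\in(0,1)$.

### 3.1. Convex Relaxations around an Iterate

Given an iterate $X$, put $\rho=\|\mathcal A(X)-b\|/\nu$. For integers $|j|\le\lceil3/\eta\rceil$, define
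$$K_j=\big\{Z:\ \|\mathcal A(Z)-b\|\le\eta\nu\rho,\quad\|Z\|_*\le\|X\|_*+j\eta\sqrt R\,\rho\big\}.\tag{3}$$
If the noise is small, one of these sets contains $X^*$ and has an almost tight nuclear norm bound. Beyond $\kappa_0$, it may also contain points far from $X^*$. We need directions that lead from such points towards $X^*$.

### 3.2. Search Directions

Let $U_r,V_r$ contain the first $r$ left and right singular vectors of $Z$. We use one of two families $\mathcal W(Z)$, with all members normalized to unit Frobenius norm.

1. **The net family.** Take $r=\min\{m,n,\lceil R/\eta\rceil\}$. Include $U_rNV_r^T$ for every $N$ in a $1/2$-net, of size $e^{O(r^2)}$, of the Frobenius unit sphere in $\mathbb R^{r\times r}$.
2. **The spectral family.** Include $W_r=U_rV_r^T$ for every $r\le\min\{m,n\}$. For $r\ge2$, let $g_r$ minimize $\|\mathcal A(U_rgV_r^T)\|$ over symmetric $g$ with $\operatorname{tr}g=0$ and $\|g\|_F=1$. This is an eigenvalue problem. Include $U_r\Pi V_r^T$ for every nonzero spectral projector $\Pi$ of $g_r$ associated with an interval.

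## 4. Algorithms and Analysis

**Algorithm 1** Branching hard thresholding for (1).

**Input:** $\mathcal A,b,R,\nu,\eta$, an initial guess $X^{(0)}$ of rank at most $R$, $\beta\in[0.988,1)$ and $\hat\sigma>0$.

For $k=0,1,\dots$, keep the iterate if its residual is zero. Otherwise:

1. Form the sets (3) at $X=X^{(k)}$.
2. For each nonempty $K_j$, grow a tree of depth $\lceil4/\eta^2\rceil$. Its root is the Euclidean projection of $X$ onto $K_j$. The children of $Z$ are the projections of $Z\pm\eta\rho W$ onto $K_j$, for $W\in\mathcal W(Z)$.
3. Choose the scale as in [1]:
$$\sigma^{k+1}=\max\big\{\|\mathcal A(X^{(k)})-b\|/\sqrt{2(1-\beta)},\ \hat\sigma\big\}.$$
4. Let $X^{(k+1)}$ minimize $\ell_{\sigma^{k+1}}$ among $X^{(k)}$ and the matrices $\mathcal P_R(Z)$, where $Z$ ranges over all nodes.

### 4.1. Computational Cost

For fixed $\eta$, an iteration has $(mn)^{O(1)}$ nodes with the spectral family and $e^{O(R^2)}$ nodes with the net family. Each node requires one convex projection and polynomially many matrix decompositions. As is customary for thresholding methods, we regard these subproblems as solved exactly. The noise level is not an input.

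### 4.2. Recoverability and Linear Convergence Rate

**Assumption 1.** *Condition (2) holds, together with one of the following:*

- *(a) $\kappa\le3+2\sqrt2+\eta$;*
- *(b) $\kappa\le6.7$;*
- *(c) $\|\mathcal A\|_2^2\le\Lambda\nu^2$ for a constant $\Lambda$.*

*The spectral family is used in case (a) when $R>1/\eta$. Otherwise, the net family is used.*

**Theorem 1.** *There is $\eta>0$, absolute in cases (a) and (b) and depending only on $\Lambda$ in case (c), such that Assumption 1 implies the following for every $X^*$ of rank at most $R$ and every $\epsilon$.*

1. *The iterates of Algorithm 1 satisfy*
$$\|X^{(k)}-X^*\|_F\le4^{-k}\|X^{(0)}-X^*\|_F+\Big(2+\frac2\eta\Big)\frac{\|\epsilon\|}{\nu}.$$
2. *If $\epsilon=0$, then for $k\ge1$,*
$$\|\mathcal A(X^{(k+1)})-b\|^2\le\tfrac1{16}\|\mathcal A(X^{(k)})-b\|^2,\qquad \ell_{\sigma^{k+1}}(X^{(k+1)})\le\tfrac1{15}\ell_{\sigma^k}(X^{(k)}).$$

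*An iteration has polynomial cost in case (a), uniformly in $R$. In cases (b) and (c), its cost is $e^{O(R^2)}$ times a polynomial.*

The proof rests on four lemmas. We rescale so that $\nu=1$, and define
$$\phi(Y)=\sum_{j\le R}s_j(Y)-\sum_{j>R}s_j(Y).$$
Mirsky's inequality [12] states that every unitarily invariant norm of $\operatorname{diag}(s_j(Y)-s_j(Y'))$ is at most the same norm of $Y-Y'$. In particular, $|\phi(Y)-\phi(Y')|\le\|Y-Y'\|_*$.

**Lemma 1.** *If a candidate $X'$ in Step 4 has $\|\mathcal A(X')-b\|\le\rho$, then*
$$\|\mathcal A(X^{(k+1)})-b\|\le1.02\,\|\mathcal A(X')-b\|.$$

**Proof.** The function $1-e^{-u}$ is subadditive on $[0,\infty)$. Hence
$$1-e^{-u}\le2\ell_\sigma(Y)/\sigma^2\le u,\qquad u=\|\mathcal A(Y)-b\|^2/\sigma^2.\tag{4}$$
Let $u,u'$ correspond to $X^{(k+1)},X'$. Then $1-e^{-u}\le u'\le0.024$, so $u\le u'/0.976$. □

**Definition 1.** *A matrix $Z$ is stalled if $H=X^*-Z$ satisfies*
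$$\|H\|_F\le2\rho,\qquad\|\mathcal A(H)\|\le2\eta\rho,\qquad\|Z\|_*\le\|X^*\|_*+\eta\sqrt R\,\rho,$$
*and $|\langle W,H\rangle|\le\eta\rho$ for every $W\in\mathcal W(Z)$.*

**Lemma 2.** *If $\|\epsilon\|\le\eta\rho$, then some node is stalled.*

**Proof.** By (2), $\|X-X^*\|_F\le2\rho$, so $\|X-X^*\|_*\le3\sqrt R\rho$. Some $K_j$ therefore contains $X^*$ and has a nuclear norm bound of at most $\|X^*\|_*+\eta\sqrt R\rho$. Projection onto this set does not increase the distance to $X^*$.

Start at its root. If $|\langle W,H\rangle|>\eta\rho$ for some $W$, then passing to the appropriate child decreases $\|H\|_F^2$ by more than $\eta^2\rho^2$. This can happen at most $4/\eta^2$ times, and the last node reached is stalled. □

The next two lemmas use sequences of instances with $\eta\to0$. The dimensions and the rank may vary arbitrarily, and $o(R)$ denotes a quantity whose ratio to $R$ tends to zero. We write $h_j=s_j(H)$.

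**Lemma 3.** *Suppose that $\kappa\le6.7$ and*
$$\|H\|_F^2=O(R),\quad\|\mathcal A(H)\|^2=o(R),\quad\phi(H)\ge-\eta R,\quad\sum_{j>2R}h_j^2=o(R).$$
*Then $\|H\|_F^2=o(R)$.*

**Proof.** We may assume $\operatorname{rank}(H)>2R$, since otherwise (2) applies. We construct two random matrices of rank at most $2R$ with equal covariances and with means that differ by $H$.

Write the singular value decomposition as $H=\sum h_jE_j$. Let $y$ equal $E_j$, for $j>2R$, with probability proportional to $h_j$. Since $\phi(H)\ge-\eta R$, we can choose
$$0\le d_j\le h_j-h_{R+j}+\eta\quad(j\le R),\qquad\sum_{j\le R}d_j=\sum_{j>2R}h_j.$$
Fix $j\le R$, and put $(a,e,d)=(h_j,h_{R+j},d_j)$ and
$$\lambda=e/a,\qquad\xi=\min\{\lambda/1.1,\ 0.4\},\qquad D=\big(\sqrt{2-2\xi}+\sqrt{1-2\xi}\big)^2\in[2,6].$$
Choose acute angles with $\sin^2\theta=2\xi$ and $\sin^2\theta'=\xi$. Then $\Delta:=\sin(\theta+\theta')=\sqrt{\xi D}$. Let $\omega\in\{\tan\theta,-\cot\theta\}$ and $\omega'\in\{-\tan\theta',\cot\theta'\}$ have mean zero. Both have variance one. Define
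$$w=\Big(\frac{a\xi\cot\theta'}{5.7},\ -\frac{e\cos\theta\cos\theta'}{\Delta},\ \frac{d\sin\theta\sin\theta'}{\Delta}\Big),\qquad f=(w_1\tan\theta',\ w_2\tan\theta',\ -w_3\cot\theta'),$$
$$c^-=f+(a,e,d)+\omega w,\qquad c^+=f+\omega'w.$$
Then $c_2^-=(\omega-\tan\theta)w_2$ and $c_3^-=(\omega+\cot\theta)w_3$, so one of these always vanishes. Likewise, either $c_1^+=c_2^+=0$ or $c_3^+=0$. The second moments are:

| $i$ | $\mathbb E(c_i^-)^2$ | $\mathbb E(c_i^+)^2$ |
|---|---|---|
| 1 | $a^2(1+2\xi/5.7+\xi/5.7^2)$ | $a^2\xi/5.7^2$ |
| 2 | $e^2(1-\xi)/(\xi D)$ | $e^2(1-2\xi)/(\xi D)$ |
| 3 | $d^2/D$ | $2d^2/D$ |

With fresh independent copies $y,y'$, set
$$Y_j^-=c_1^-E_j+c_2^-E_{R+j}+c_3^-y,\qquad Y_j^+=c_1^+E_j+c_2^+E_{R+j}+c_3^+\frac{y+y'}2.$$
Both matrices have rank at most two. Their covariances agree, because those of $c^\pm$ agree and $\mathbb E(c_3^-)^2=\frac12\mathbb E(c_3^+)^2$.

Carry out this construction independently for each $j$, and let $Y^\pm=\sum_jY_j^\pm$. Then $\mathbb EY^--\mathbb EY^+=H$. For either sign, the component of $Y^\pm$ in the span of $\{E_j:j>2R\}$ has expected squared norm
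$$\sum_j\frac{d_j^2}{D_j}+O\Big(\big(\textstyle\sum_jd_j\big)^2\|\mathbb Ey\|_F^2\Big).$$
The error term is $O(\sum_{j>2R}h_j^2)=o(R)$. The table also gives $\mathbb E\|Y^\pm\|_F^2=O(R)$, so $\|\mathcal A(\mathbb EY^+)\|=O(\sqrt R)$ by Jensen's inequality. Equality of the covariances now yields
$$\mathbb E\|Y^-\|_F^2\le\mathbb E\|\mathcal A(Y^-)\|^2=\mathbb E\|\mathcal A(Y^+)\|^2+o(R)\le6.7\,\mathbb E\|Y^+\|_F^2+o(R).$$
Substitute the table and use $d\le(1-\lambda)a+\eta$. We obtain $\sum_{j\le R}h_j^2F_j/D_j\le o(R)$, where $F_j$ is the value at index $j$ of
$$F=D\Big(1+\frac{\xi}{5.7}\Big)-5.7+11.4\lambda-\Big(\frac{5.7}{\xi}-6.7\Big)\lambda^2.$$

It remains to bound $F$ from below. Put $v=\sqrt2-3\xi/\sqrt2$. For $\xi\le0.4$, we have $v\ge\frac12+\xi^2/4$, and therefore
$$D=3-4\xi+2\sqrt{v^2-\xi^2/2}\ \ge\ 3-4\xi+2v-\xi^2\ \ge\ 5.828-8.243\xi-\xi^2.$$
If $\lambda\le0.44$, then $\lambda=1.1\xi$ and
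$$F\ge0.128-1.578\xi+5.59\xi^2\ge0.016.$$
If $0.44\le\lambda\le1$, then $\xi=0.4$. Here $F$ is concave in $\lambda$ and exceeds $0.3$ at both endpoints. Thus $\sum_{j\le R}h_j^2=o(R)$, which proves the lemma. □

**Lemma 4.** *Fix $\gamma>0$, and fix $\Lambda$ in case (c). For all sufficiently small $\eta$, Assumption 1 implies that every stalled $Z$ satisfies $\|Z-X^*\|_F\le\gamma\rho$.*

**Proof.** Otherwise, there is a sequence of counterexamples with $\eta\to0$. By homogeneity, take $\rho=\sqrt R$. Since $\phi(X^*)=\|X^*\|_*$,
$$\phi(H)\ge\|X^*\|_*-\|Z\|_*\ge-\eta R.\tag{5}$$
In particular, $\|H\|_*\le5R$. Pass to a subsequence on which the case and the family are fixed.

Suppose that the net family is used. Then $\|U_r^THV_r\|_F\le2\eta\sqrt R$. Let $Z_r=U_rU_r^TZV_rV_r^T$. Either $Z=Z_r$, or the inequality $s_{R+j}(Z)\le h_j$ gives
$$\|Z-Z_r\|_F^2\le(5R)^2/(r-R)=o(R).$$
Consequently,
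$$H=\big(X^*-U_rU_r^TX^*V_rV_r^T\big)+U_rU_r^THV_rV_r^T-(Z-Z_r)$$
is within $o(\sqrt R)$ of a matrix $H'$ of rank at most $2R$. In cases (a) and (b), Lemma 3 gives a contradiction. In case (c), so does
$$\|H'\|_F\le\|\mathcal A(H)\|+\sqrt\Lambda\,\|H-H'\|_F=o(\sqrt R).$$

If the spectral family is used, then $R\to\infty$ and $\kappa\le\kappa_0+\eta$. Proposition A4 excludes such a sequence. □

**Proof of Theorem 1.** Let $\bar\kappa=6.7$ in cases (a) and (b), and $\bar\kappa=\Lambda$ in case (c). Take $\gamma=1/(20\bar\kappa)$, and choose $\eta\le\gamma$ by Lemma 4. Write $\rho_k=\|\mathcal A(X^{(k)})-b\|$.

Suppose that $\rho_k>0$ and $\|\epsilon\|\le\eta\rho_k$. Lemmas 2 and 4 provide a node $Z$ with
$$\|\mathcal P_R(Z)-X^*\|_F\le2\|Z-X^*\|_F\le2\gamma\rho_k.$$
The residual of this candidate is at most $(2\gamma\sqrt{\bar\kappa}+\eta)\rho_k\le0.15\rho_k/\sqrt{\bar\kappa}$. Lemma 1 then gives $\rho_{k+1}\le\rho_k/(4\sqrt{\bar\kappa})$.

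If $\|\epsilon\|>\eta\rho_k$, apply Lemma 1 to $X^{(k)}$ to get $\rho_{k+1}\le2\|\epsilon\|/\eta$. By induction,
$$\rho_k\le\max\big\{(4\sqrt{\bar\kappa})^{-k}\rho_0,\ 2\|\epsilon\|/\eta\big\}.$$
The first assertion follows from $\|X^{(k)}-X^*\|_F\le\rho_k+\|\epsilon\|$ and $\rho_0\le\sqrt{\bar\kappa}\|X^{(0)}-X^*\|_F+\|\epsilon\|$.

If $\epsilon=0$, then $\rho_{k+1}\le\rho_k/4$ for all $k$. For $k\ge1$, we have $\rho_k^2/(\sigma^k)^2\le2(1-\beta)$, so (4) gives
$$\ell_{\sigma^k}(X^{(k)})\ge\beta\rho_k^2/2,\qquad\ell_{\sigma^{k+1}}(X^{(k+1)})\le\rho_k^2/32.$$
This proves the second assertion. The costs follow from Section 4.1, since case (a) uses the net family only for bounded $R$. □

## 5. Hard Instances

We now examine how much room remains above $6.7$. Fix $R$, let $N\to\infty$, and put $m=n=RN$ and $p_0=\lceil N^{3/2}\rceil$. Draw $v$ uniformly from the unit sphere in $\mathbb R^N$. Set $X^*=I_R\otimes vv^T$ and $x=X^*/\sqrt R$.

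Under the null law $\mathbb Q$, the matrices $B_1,\dots,B_{p_0}$ have independent standard Gaussian entries. Under the planted law $\mathbb P$, they are projected orthogonally to $x$. Define
$$\mathcal A(X)=\Big(\big(\sqrt{2/p_0}\,\langle B_i,X\rangle\big)_{i\le p_0},\ \operatorname{tr}X/\sqrt R\Big),\qquad b=(0,\dots,0,\sqrt R).$$
Related planted models have been used for random polynomial systems [15] and sparse regression [16].

**Proposition 1.** *With probability tending to one, the planted instance satisfies $\mathcal A(X^*)=b$ and (2) with $\kappa\le4+2\sqrt2+o(1)$, while the null instance satisfies $\|\mathcal A(X)-b\|^2\ge R/2$ for every $X$ of rank at most $R$. Nevertheless, uniformly over polynomials $f$ in the $B_i$ of degree at most $N^{1/4}$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

**Proof.** Since $p_0/(Rn)\to\infty$, the normalized Gaussian map has $\delta_{3R}=o(1)$ with probability tending to one [13]. The assertion under $\mathbb Q$ follows from $|\operatorname{tr}X|\le\sqrt R\|X\|_F$.

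Under $\mathbb P$, let $X$ have rank at most $2R$ and unit Frobenius norm. Put $a=\langle X,x\rangle$ and $w=\operatorname{tr}X/\sqrt R$. Then, uniformly in $X$,
$$\|\mathcal A(X)\|^2=2-2a^2+w^2+o(1)\le4+o(1).$$
Let $t=\sqrt2-1$. Von Neumann's trace inequality, applied to $X$ and $X^*-t(I-X^*)$, gives $|\sqrt2a-tw|\le\sqrt{1+t^2}$. Since $(1+t^2)/\sqrt2+t^2=1$, Cauchy–Schwarz gives $2a^2\le\sqrt2+w^2$. Hence $\|\mathcal A(X)\|^2\ge2-\sqrt2-o(1)$, which proves the bound on $\kappa$.

We next use the spiked Wishart formula of [14], letting the spike strength tend to $-1$. It states that the supremum of $(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2/\operatorname{Var}_{\mathbb Q}f$ over nonconstant polynomials of degree at most $D$ is
$$\sum_{1\le d\le D/2}\binom{p_0/2+d-1}{d}\,\mathbb E\langle x,x'\rangle^{2d},$$
where $x'$ is an independent copy of $x$. Here $\mathbb E\langle x,x'\rangle^{2d}=\mathbb E\langle v,v'\rangle^{4d}\le(4d/N)^{2d}$. For $D\le N^{1/4}$, the $d$-th term is at most $(16ep_0d/N^2)^d\le(CN^{-1/4})^d$, so the sum tends to zero. □

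A polynomial-time recovery algorithm for a fixed $\kappa>4+2\sqrt2$ would distinguish these laws by its residual. The low-degree conjecture (see [14]) predicts that this is impossible. Proposition 1 itself is unconditional, but its extension to all efficient algorithms is conjectural.

## 6. Concluding Remarks

The conclusions of [1, Theorem 1] can be obtained in polynomial time beyond $\delta_{2R}=1/\sqrt2$, for all ranks. For fixed rank, the limit of efficient recovery is at least $57/77>0.740$. Subject to the low-degree prediction, it is below $0.745$.

The result concerns what is possible in polynomial time. The search trees are too large for practical use, and we have not computed $\eta$. As in [1], the noise is measured in the Euclidean norm, and (2) does not cover entrywise sampling. It remains open whether $4+2\sqrt2$ is the exact threshold for fixed rank, and whether $6.7$ can be reached at a cost polynomial in $R$.

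## Appendix A. Stalled Points for the Spectral Family

Put $t=\sqrt2-1$, $\alpha=2/(1+t^2)=1+1/\sqrt2$ and $G=\mathcal A^*\mathcal A$. Note that $t^2+2t=1$ and $\kappa_0=t^{-2}$. We use two elementary facts.

- Splitting a singular value decomposition into pieces of rank $2R$ shows that $\mathcal A$ has norm $O(1)$ on matrices of rank $O(R)$.
- Any numbers $\pi_j\in[0,1]$ are the inclusion probabilities of a random set of size at most $\lceil\sum\pi_j\rceil$. This holds because the corresponding polytope has zero-one vertices.

**Proposition A1.** *Let $E_j=u_jv_j^T$, with both families orthonormal. Let $x=\sum_{j\in J}x_jE_j$ and $y=\tau\sum_{j\in I}E_j$, where $I$ is random, $I\cap J=\emptyset$ and $|I|+|J|\le2R$. Suppose that $0<\delta\le1$, $\kappa\le L:=\kappa_0+\delta$, $\|x\|_F^2=O(R)$, and*
$$\|\mathcal A(x-\mathbb Ey)\|\le\delta\sqrt R,\qquad\mathbb E\|y\|_F^2\le\|x\|_F^2+\delta R.$$
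*Let $\Pi_y$ project columns onto $\operatorname{span}\{u_j:j\in I\cup J\}$, and let $Q(Y)=L\|Y\|_F^2-\|\mathcal A(Y)\|^2$. Then each of the following is $O(\delta R)$:*
$$\|x\|_F^2-\mathbb E\|y\|_F^2,\qquad\mathbb EQ(tx+y),$$
$$\mathbb E\|\Pi_yGx-\alpha(x+y)\|_F^2,\qquad\mathbb E\|\Pi_yGy-\alpha(x+3y)\|_F^2.$$

**Proof.** Put $Y^-=x-ty$ and $Y^+=tx+y$. The matrices $Y^-$ and $tY^+$ have equal covariances, and their means differ by $2t(x-\mathbb Ey)$. Thus $\mathbb E\|\mathcal A(Y^-)\|^2-t^2\mathbb E\|\mathcal A(Y^+)\|^2=O(\delta R)$. The nonnegative quantities
$$d_-=\mathbb E\big(\|\mathcal A(Y^-)\|^2-\|Y^-\|_F^2\big),\qquad d_+=\mathbb EQ(Y^+)$$
therefore satisfy
$$d_-+t^2d_+=(1-t^2)\big(\mathbb E\|y\|_F^2-\|x\|_F^2\big)+O(\delta R).\tag{A1}$$
This proves the first two bounds, and also $d_-=O(\delta R)$.

The compression of $G$ to the range of $\Pi_y$ has spectrum in $[1,L]$. Hence
$$\mathbb E\|\Pi_yGY^--Y^-\|_F^2\le Ld_-,\qquad\mathbb E\|\Pi_yGY^+-LY^+\|_F^2\le Ld_+.$$
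The other two bounds follow on substituting $x=(Y^-+tY^+)/(1+t^2)$ and $y=(Y^+-tY^-)/(1+t^2)$. □

For the rest of the appendix, consider a sequence of stalled points for the spectral family with
$$\eta\to0,\quad R\to\infty,\quad\rho=\sqrt R,\quad\kappa\le\kappa_0+\eta,\quad\|H\|_F\ge\gamma\sqrt R.\tag{A2}$$
Constants may depend on $\gamma$. Matrix error terms are measured in the Frobenius norm, and $Y\approx Y'$ means $Y-Y'=o(\sqrt R)$. We first determine the singular values of $H$.

**Proposition A2.** *There are $\tau$, bounded above and away from zero, and a matrix $H^\circ\approx H$ of rank $M\le101R$, such that*
$$\|H-H^\circ\|_*=o(R),\qquad\|\mathcal A(H^\circ)\|=o(\sqrt R).$$
*The first $R$ singular values of $H^\circ$ equal $\tau$. The other $M-R$ lie in $[\tau/100,\tau/2]$ and sum to $R\tau+o(R)$.*

**Proof.** After changing the signs of the trailing left singular vectors, write $H=x-z$, where $x=\sum_{j\le R}h_jE_j$ and $z=\sum_{j>R}h_jE_j$. Put $\tau=(\|x\|_*+\eta R)/(R-2)=O(1)$. Then $h_j\le\tau$ for $j>R$, and (5) gives $\|z\|_*\le(R-2)\tau$.

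Split the indices $j>R$ into any two classes. Sample the classes independently, with inclusion probabilities $h_j/\tau$, and give each selected $E_j$ the coefficient $\tau$. This produces $y=y_1+y_2$, of rank at most $R$, with mean $z=z_1+z_2$. Moreover,
$$\mathbb E\|y\|_F^2=\tau\|z\|_*\le\|x\|_*^2/R+o(R)\le\|x\|_F^2+o(R).$$
Proposition A1 applies with $\delta=o(1)$ and shows that these inequalities are tight up to $o(R)$. Hence $x\approx\tau\sum_{j\le R}E_j$. Since $\gamma^2R\le\|H\|_F^2\le2R\tau^2+o(R)$, the number $\tau$ is bounded away from zero. It follows that $\|z\|_*=R\tau+o(R)$.

Put $w=\mathbb E\|y_1\|_F^2=\tau\|z_1\|_*$. The last two bounds of Proposition A1 give
$$\langle z_1,Gx\rangle=\alpha w+o(R),\qquad\mathbb E\langle y_1,Gy\rangle=3\alpha w+o(R).$$
We have $\|\mathcal A(z_1)\|^2\le\kappa w$, so $x$ can be replaced by $z$ in the first formula. Subtracting and using independence gives
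$$\mathbb E\|\mathcal A(y_1-z_1)\|^2=2\alpha w+o(R).\tag{A3}$$

First let class one be $\{j>R:h_j>\tau/2\}$. It has at most $2R$ elements, so the left side of (A3) is at most $\kappa\sum h_j(\tau-h_j)\le\kappa w/2$, with the sum taken over this class. Since $\kappa_0/2<2\alpha$, we get $w=o(R)$.

Next let class one be a maximal subset of $\{j>R:h_j<\tau/100\}$ subject to $w\le R\tau^2/10$. Delete $r=\lceil w/\tau^2\rceil$ of the $R$ terms of $x$ uniformly at random and multiply by $R/(R-r)$, obtaining $\tilde x$. Let $y_1'$ be a copy of $y_1$, with all these choices independent. The matrix
$$\tilde Y=t\tilde x+(y_1+y_1')/2+y_2$$
has rank at most $2R$ and the same mean as $tx+y$. By Proposition A1 and (A3),
$$\begin{aligned}0\le\mathbb EQ(\tilde Y)&=\mathbb EQ(tx+y)+t^2\,\mathbb EQ(\tilde x-x)-\tfrac12\mathbb EQ(y_1-z_1)\\&\le\tfrac{10}9w-\tfrac12(0.99\kappa_0-2\alpha)w+o(R).\end{aligned}$$
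The coefficient of $w$ is less than $-0.06$. Thus $w=o(R)$, and by maximality the class eventually contains all $j>R$ with $h_j<\tau/100$.

Form $H^\circ$ by deleting these small values, capping the other trailing values at $\tau/2$, and replacing the first $R$ values by $\tau$. The deleted part has image of norm at most $\sqrt{\kappa w}=o(\sqrt R)$. The remaining change has rank $O(R)$ and norm $o(\sqrt R)$. All assertions follow. □

We next show that the singular vectors of $Z$ locate $H$. Write $U=U_M$ and $V=V_M$.

**Proposition A3.** *We have $H^\circ\approx US_0V^T$, where $S_0=\tau P_0-z_0$ and $\operatorname{tr}S_0=o(R)$. Here $P_0$ is an orthogonal projector of rank $R$, and $z_0$ is symmetric, vanishes on the range of $P_0$, and has its other $M-R$ eigenvalues in $[\tau/100,\tau/2]$.*

**Proof.** Fix $\zeta\in(0,1/2)$ and put $r=\lceil\zeta R\rceil$. We claim that $s_r(Z)$ is bounded. Otherwise, along a subsequence, every fixed $B$ eventually satisfies $\|Z-BW_r\|_*=\|Z\|_*-Br$. Hence
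$$\phi(H^\circ+BW_r)\ge\phi(X^*)-\|Z-BW_r\|_*-o(R)\ge Br-o(R).\tag{A4}$$

Let $H_{ij}$ be the blocks of $H^\circ$ in bases extending $U_r,V_r$. Multiply $H^\circ+BW_r$ on the left and right, respectively, by the orthogonal matrices
$$\exp\left(\frac1B\begin{pmatrix}0&H_{21}^T\\-H_{21}&0\end{pmatrix}\right),\qquad\exp\left(\frac1B\begin{pmatrix}0&-H_{12}\\H_{12}^T&0\end{pmatrix}\right).$$
The result differs from $\operatorname{diag}(BI+H_{11},H_{22})$ by a matrix of rank $O(R)$ and spectral norm $O(1/B)$. For large $B$, the first block contains the $r$ largest singular values. Their sum is at most
$$\sqrt r\,\|BI+H_{11}\|_F\le Br+\operatorname{tr}H_{11}+O(R/B).$$
Since $Z$ is stalled, $\operatorname{tr}H_{11}=\langle W_r,H^\circ\rangle=o(R)$. Interlacing gives $s_{j+2r}(H^\circ)\le s_j(H_{22})\le\tau$. Therefore
$$\begin{aligned}\phi(H^\circ+BW_r)&\le Br+(R-r)\tau-\sum_{j>R+r}s_j(H^\circ)+O(R/B)+o(R)\\&\le Br-r\tau/2+O(R/B)+o(R).\end{aligned}$$
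This contradicts (A4) for large $B$ and proves the claim. Consequently, $s_{2r}(X^*)\le s_r(Z)+h_r$ is also bounded.

Mirsky's inequality for the sum of the $M$ largest singular values gives
$$\langle W_M,Z\rangle\ge\sum_{j\le M}|s_j(X^*)-h_j|\ge\|X^*\|_*-o(R).\tag{A5}$$
The remaining singular values of $Z$ are therefore bounded and sum to $o(R)$. Thus $Z\approx UDV^T$ with $D$ diagonal and nonnegative.

Write $X^*=\sum_is_ia_ib_i^T$ for its singular value decomposition. Since $\langle W_M,H\rangle=o(R)$, (A5) implies
$$\sum_is_i(1-a_i^TW_Mb_i)=o(R).$$
For $c_i=V^Tb_i$, both $\|a_i-Uc_i\|^2$ and $\|b_i-Vc_i\|^2$ are at most $2(1-a_i^TW_Mb_i)$. The values $s_i$ with $i>2r$ are bounded, and the matrix with columns $c_i$ has spectral norm at most one. It follows that
$$\sum_{i>2r}s_ia_ib_i^T\approx US_+V^T,\qquad S_+=\sum_{i>2r}s_ic_ic_i^T.$$
We conclude that
$$H^\circ\approx U(S_+-D)V^T+F,\qquad\operatorname{rank}(F)\le2r.\tag{A6}$$

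Let $S$ be the symmetric part of $U^TH^\circ V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. It does not depend on $\zeta$, and $\|S\|_2\le\tau$. By (A6), $H^\circ-USV^T$ is within $o(\sqrt R)$ of a matrix of rank at most $6r$. Its spectral norm is at most $2\tau$, so its squared Frobenius norm is at most $24r\tau^2+o(R)$. Since $\operatorname{rank}(S_+)\le R$ and $D\succeq0$, (A6) also gives $\sum_{j>R}(\lambda_j)_+\le4r\tau+o(R)$. As $\zeta$ is arbitrary,
$$H^\circ\approx USV^T,\qquad\sum_{j>R}(\lambda_j)_+=o(R).$$

Now $\operatorname{tr}S=\langle W_M,H^\circ\rangle=o(R)$ and $\|S\|_*=2R\tau+o(R)$. Hence $\sum_{j\le R}(\lambda_j)_+=R\tau-o(R)$. Replacing the first $R$ eigenvalues by $\tau$, and the other positive ones by zero, changes $S$ by $o(\sqrt R)$. By Mirsky's inequality and Proposition A2, a further change of that size puts the last $M-R$ eigenvalues in $[-\tau/2,-\tau/100]$. The resulting matrix is $S_0$. □

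Finally, we use the directions built from $g_M$.

**Proposition A4.** *No sequence of stalled points for the spectral family satisfies (A2).*

**Proof.** Identify an $M\times M$ matrix $S$ with $USV^T$. Restrict $\mathcal A$ to this space and compress $G$ to it. Both now have norm $O(1)$. The traceless part of $S_0$ has norm of order $\sqrt R$ and image of norm $o(\sqrt R)$. Therefore $g=\sqrt R\,g_M$ satisfies $\|\mathcal A(g)\|=o(\sqrt R)$.

Let $\delta\to0$ bound $\eta$, $|\operatorname{tr}S_0|/R$, $\|\mathcal A(S_0)\|/\sqrt R$ and $\|\mathcal A(g)\|/\sqrt R$. Let $N(s)$ count the eigenvalues of $g$ of modulus greater than $\tau/(200s)$. Since $\|g\|_F^2=R$,
$$\sum_{i\ge1}4^iN(2^{-i})=O(R).$$
Choose the smallest term with $i_0\le i\le2i_0$, where $i_0=\lfloor\frac18\log_2(1/\delta)\rfloor$. For $s=2^{-i}$, we obtain
$$s\to0,\qquad\delta=o(s^2),\qquad N:=N(s)=o(s^2R).$$

The matrix $S_1=S_0+sg$ differs from $S_0$ by a symmetric matrix of spectral norm at most $\tau/200$, plus one of rank $N$. Let $P$ be its spectral projector for the complement of $[-0.6\tau,-\tau/200]$, and put $r=\operatorname{rank}(P)$. Weyl's inequality and interlacing show that $|r-R|\le2N$, and that at most $4N$ eigenvalues on the range of $P$ are nonpositive.

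Write $S_1=x-z$ with $x=S_1P$, and put $\tau_1=\operatorname{tr}z/(2R-r)$. Since $S_1\approx S_0$ and $N=o(R)$, we have $\tau_1=\tau+o(1)$. Sample the eigenprojectors of $z$, with coefficient $\tau_1$, to obtain $y$ with mean $z$ and rank at most $2R-r$. As $\operatorname{tr}x-\operatorname{tr}z=O(\delta R)$,
$$\mathbb E\|y\|_F^2=\frac{(\operatorname{tr}z)^2}{2R-r}=\frac{(\operatorname{tr}x)^2}{r}+o(s^2R)\le\|x\|_F^2+o(s^2R).$$
Proposition A1 applies with parameter $o(s^2)$. Its first bound gives $\|x\|_F^2-(\operatorname{tr}x)^2/r=o(s^2R)$, and hence
$$x=\tau_1P+o(s\sqrt R).\tag{A7}$$
Every eigenvector outside the range of $P$ is sampled with probability bounded away from zero. Reading the third bound of Proposition A1 row by row in the eigenbasis of $S_1$ therefore gives
$$Gx=\alpha\big(x+\tau_1(I-P)\big)+o(s\sqrt R).$$
By (A7), $GP=\alpha I+o(s\sqrt R)$. The same argument for $S_0$ gives $GP_0=\alpha I+O(\sqrt{\delta R})$.

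Choose a projector $P_1$ of rank $R$ within $\sqrt{2N}$ of $P$. Then $G(P_1-P_0)=o(s\sqrt R)$. Since $P_1-P_0$ has rank at most $2R$,
$$\|P_1-P_0\|_F^2\le\langle P_1-P_0,G(P_1-P_0)\rangle.$$
Thus $P-P_0=o(s\sqrt R)$, and so $S_0P=\tau P+o(s\sqrt R)$. Subtract this from (A7) and divide by $s$:
$$gP\approx\lambda P,\qquad\lambda=(\tau_1-\tau)/s.$$
In particular, $\lambda=O(1)$.

Let $\zeta\to0$ slowly enough that $(g-\lambda I)P=o(\zeta\sqrt R)$. Let $\Pi$ be the spectral projector of $g$ for $[\lambda-\zeta,\lambda+\zeta]$. Then $(I-\Pi)P_0\approx0$. Since $Z$ is stalled, $\langle\Pi,S_0\rangle=o(R)$. Together with $\operatorname{tr}S_0=o(R)$, this gives
$$\langle I-\Pi,\ \tau P_0+z_0\rangle=2\tau\langle I-\Pi,P_0\rangle-\langle I-\Pi,S_0\rangle=o(R).$$
But $\tau P_0+z_0\succeq(\tau/100)I$, so $\operatorname{rank}(I-\Pi)=o(R)$.

Consequently, $g\approx\lambda I+F$, where $F=(g-\lambda I)(I-\Pi)$ has rank $o(R)$ and norm $O(\sqrt R)$. Taking traces gives $\lambda=o(1)$, so $g\approx F$. By (2),
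$$(1-o(1))\sqrt R=\|F\|_F\le\|\mathcal A(F)\|=o(\sqrt R),$$
a contradiction. □
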